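# Adaptive Control without Equicontinuity: Geometric Dichotomies for Systems with Unknown Disturbance Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted control of systems $x_{t+1}=F(x_t,a_t,\xi_t)$ in Euclidean spaces, with observable i.i.d. disturbances of unknown law $\theta$. We ask for which classes of systems one policy is asymptotically discount optimal whatever $\theta$ is. The classes are given by *structures*: collections of sets that contain the semialgebraic sets and are closed under Boolean operations, products and projections. The graph of $F$ and the strict epigraph of the cost must be projections of closed sets of the structure. Neither function need be continuous.

Let the cost be bounded. If every closed subset of the line in the structure has interior or is countable, two classical policies based on the empirical distribution succeed for every $\theta$. If the structure contains a Cantor set, it contains a compact model, with Lipschitz dynamics and lower semicontinuous cost, in which every policy fails for some $\theta$. These cases are exhaustive for structures closed under taking perfect kernels. For laws whose nonatomic part vanishes on sets of Hausdorff codimension at least one, we obtain a dichotomy for all structures: adaptive control is possible throughout the class exactly when the structure does not contain $\mathbb N$. The positive results extend to unbounded costs under a drift condition.

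*AMS subject classifications:* 93E20, 90C40, 60F15, 03C64.

*Key Words:* Empirical distribution; discounted cost; adaptive policy; Glivenko–Cantelli class; tame geometry.

## 1 Introduction

Let the state $x_t$, the action $a_t$ and the disturbance $\xi_t$ of a controlled process be related by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots \tag{1}$$

The controller knows $F$ and the one-stage cost $c$. It observes the disturbances, which are i.i.d., but does not know their law $\theta$. A policy is *asymptotically discount optimal* if its excess discounted cost from time $t$ onward tends to zero.

Hilgert and Minjárez-Sosa [15] inserted the empirical distribution into two classical schemes, the principle of estimation and control [22] and nonstationary value iteration [12]. They proved that both resulting policies are asymptotically discount optimal. The attraction of this method is that $\theta$ need not have a density or lie in a parametric family. The proof, however, assumes that the weighted optimal cost, composed with $F$, is equicontinuous in the disturbance [15, Assumption 3.7]. This hypothesis involves the unknown $\theta$, and thresholds, rounding or switching can destroy it. We ask what really has to be assumed about the system, and whether other policies could manage with less.

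We answer these questions for classes of Euclidean models. Each class consists of the $\mathfrak S$-*models* of a structure $\mathfrak S$ (Definitions 2.2 and 2.3). For bounded costs the results are as follows.

1. *Arbitrary laws.* If every closed subset of the line in $\mathfrak S$ has interior or is countable, both empirical policies succeed for every $\theta$. If $\mathfrak S$ contains any Cantor set, there is a compact $\mathfrak S$-model with Lipschitz dynamics in which every policy fails for some $\theta$. One of these alternatives holds whenever $\mathfrak S$ is closed under taking perfect kernels.
2. *Regular laws.* These include all mixtures of discrete and absolutely continuous laws, and the classical Cantor distributions on the line. If $\mathbb N\notin\mathfrak S$, both policies succeed for every regular $\theta$. Otherwise there is a scalar inventory $\mathfrak S$-model in which every policy fails for some regular $\theta$.

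In each dichotomy, the empirical policies succeed throughout the class as soon as any policies do. The positive results extend to unbounded costs under a drift condition on the true law.

Earlier work on (1) generally requires a density [10] or some continuity [11, 15, 18]. Recent sample complexity bounds [30] and central limit theorems [4] use Lipschitz conditions. In static stochastic optimization, definability in a tame structure has been used in place of smoothness [24, 27]. That approach rests on finite Vapnik–Chervonenkis (VC) dimension. In our setting, finite VC dimension characterizes the stronger property of optimality uniformly in $\theta$ (Proposition 3.7), and our main theorem applies where it fails. The central step is a uniform law of large numbers derived from a countability condition on subsets of the line (Lemmas 4.3–4.5). It builds on theorems of Hieronymi and Miller [13] and van Handel [28]. Impossibility results are known for general environments that must be explored [20]. In our counterexamples the observed disturbances do not depend on the actions.

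Section 2 describes the models, Section 3 states the results, and Section 4 contains the proofs. Section 5 gives examples, including an exact smoothness threshold and an inventory system.

**Remark 1.1** We write $H_y=\{s:(y,s)\in H\}$ for the fibers of a set $H$. A *Cantor set* is a nonempty compact subset of $\mathbb R$ with no interior and no isolated points. The *perfect kernel* of a closed set is its largest closed subset without isolated points. "Measurable" means universally measurable, and "l.s.c." means lower semicontinuous. Standard facts of dynamic programming are taken from [2, Chapters 7–9].

## 2 Markov control models

A model $\mathcal M$ has Borel state, action and disturbance spaces $X\subset\mathbb R^d$, $A\subset\mathbb R^m$ and $S\subset\mathbb R^\ell$. The sets $A(x)\subset A$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The maps $F:\mathbb K\times S\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel. A discount factor $\alpha\in(0,1)$ is fixed.

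A policy $\pi$ chooses $a_t\in A(x_t)$ measurably, and possibly at random, from the history $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$. For a given law $\theta$, set

$$V^*(x)=\inf_\pi E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad Q^*(x,a)=c(x,a)+\alpha\int V^*(F(x,a,s))\,\theta(ds).$$

Then $V^*(x)=\inf_{a\in A(x)}Q^*(x,a)$. For a law $\mu$ on $S$, define

$$T_\mu v(x)=\inf_{a\in A(x)}\Big\{c(x,a)+\alpha\int v(F(x,a,s))\,\mu(ds)\Big\}.$$

If $c$ is bounded, $T_\theta$ is a contraction in the supremum norm and $T_\theta^h0\to V^*$ uniformly.

Under each set of hypotheses below, $\sup_tE_x^\pi V^*(x_t)<\infty$. With $\Phi(x,a)=Q^*(x,a)-V^*(x)\ge0$, telescoping gives

$$\Delta_t(\pi,x,\theta):=E_x^\pi\Big[\sum_{j\ge t}\alpha^{j-t}c(x_j,a_j)-V^*(x_t)\Big]=\sum_{j\ge t}\alpha^{j-t}E_x^\pi\Phi(x_j,a_j). \tag{2}$$

**Definition 2.1** [26] *A policy $\pi$ is asymptotically discount optimal (ADO) for $\theta$ if $\Delta_t(\pi,x,\theta)\to0$ for every $x\in X$.*

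**Definition 2.2** *A structure $\mathfrak S$ assigns to each $n$ a Boolean algebra of subsets of $\mathbb R^n$ containing the semialgebraic sets, so that the whole collection is closed under Cartesian products and coordinate projections. Its members, and functions whose graphs are members, are called definable. A $\Sigma$-set is a coordinate projection of a closed definable set.*

Any set described by a first-order formula in definable sets and real constants is definable [6, Chapter 1]. In particular, closures and distance functions of definable sets are definable. Every collection of sets generates a structure.

The $\Sigma$-sets, often called $D_\Sigma$ sets, are $\sigma$-compact. They are closed under finite unions, finite intersections, products and projections. A definable open set $U\ne\mathbb R^n$ is a $\Sigma$-set, being the projection of $\{(z,\rho):\rho\operatorname{dist}(z,U^c)=1\}$. Hence every Boolean combination of closed definable sets is a $\Sigma$-set.

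**Definition 2.3** *$\mathcal M$ is an $\mathfrak S$-model if the graph of $F$ and the set $\{(x,a,r)\in\mathbb K\times\mathbb R:c(x,a)<r\}$ are $\Sigma$-sets. It is a local $\mathfrak S$-model if, for every $n$, this holds after restriction to $|x|\le n$ and $|s|\le n$.*

For example, it suffices that $\mathbb K$ and $S$ be closed, $F$ continuous, $c$ l.s.c., and all four definable. Discontinuous examples appear in Section 5.

## 3 Main results

For $t\ge1$ let $\theta_t$ be the empirical distribution of $\xi_0,\dots,\xi_{t-1}$. Let $\hat V_t$ be the optimal cost, possibly infinite, when the disturbance law is $\theta_t$. Let $\bar V_0=0$ and $\bar V_t=T_{\theta_t}\bar V_{t-1}$. Put

$$\hat Q_t(x,a)=c(x,a)+\alpha\int\hat V_t(F(x,a,s))\,\theta_t(ds),$$

$$\bar Q_t(x,a)=c(x,a)+\alpha\int\bar V_{t-1}(F(x,a,s))\,\theta_t(ds).$$

**Definition 3.1** *Fix positive numbers $\delta_t\to0$. At time $t\ge1$, the policy $\hat\pi$ selects an action with $\hat Q_t(x_t,a_t)\le\hat V_t(x_t)+\delta_t$. The policy $\bar\pi$ selects one with $\bar Q_t(x_t,a_t)\le\bar V_t(x_t)+\delta_t$. The first action is arbitrary.*

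These are the policies of [15]. Measurable selections exist by [2, Proposition 7.50], and our results hold for any choice of them.

Call a law on $\mathbb R^\ell$ *regular* if its nonatomic part vanishes on every Borel set of Hausdorff dimension at most $\ell-1$.

**Assumption 3.2** *At least one of the following holds.*

*a) Every closed definable subset of $\mathbb R$ with empty interior is countable. (The law $\theta$ is then arbitrary.)*

*b) $\mathbb N$ is not definable, and $\theta$ is regular.*

Conditions like (a) belong to the program of tame geometry described in [23]. The next assumption is needed only for unbounded costs and local models.

**Assumption 3.3** *There are $p>1$, a Borel function $W:X\to[1,\infty)$ with bounded sublevel sets, and Borel functions $\beta,b:S\to[0,\infty)$ such that, for all $(x,a)\in\mathbb K$ and $s\in S$,*

$$c(x,a)\le W(x),\qquad W^p(F(x,a,s))\le\beta(s)W^p(x)+b(s).$$

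*Moreover, $\int\beta\,d\theta<1$ and $\int b\,d\theta<\infty$.*

**Theorem 3.4** *Let Assumption 3.2 hold.*

*a) If $\mathcal M$ is an $\mathfrak S$-model with bounded cost, then $\hat Q_t$ and $\bar Q_t$ converge to $Q^*$ uniformly on $\mathbb K$ a.s., and $\hat\pi$ and $\bar\pi$ are ADO for $\theta$.*

*b) If $\mathcal M$ is a local $\mathfrak S$-model satisfying Assumption 3.3, the convergence is a.s. uniform on each set $\{(x,a)\in\mathbb K:W(x)\le R\}$, and both policies are ADO for $\theta$.*

For the converse, let

$$K_0=\Big\{1+\sum_{n\ge1}d_n10^{-n}:d_n\in\{0,1\}\Big\}.$$

**Theorem 3.5** *a) If $\mathfrak S$ contains a Cantor set, there is an $\mathfrak S$-model with*

$$X=A(x)=[0,1],\qquad S=[0,1]^2,\qquad F\text{ Lipschitz},\qquad c(x,a)=1_{\{x>0\}}$$

*and the following property. For every policy $\pi$ and initial state $x$ there is a law $\theta$ such that*

$$\Delta_t(\pi,x,\theta)=\frac{\alpha}{1-\alpha}\quad\text{for all }t\ge1. \tag{3}$$

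*b) The inventory model*

$$X=[0,4],\quad A(x)=[0,4-x],\quad S=[1,3],\quad F=(x+a-s)^+,\quad c=1_{\{x\notin K_0\}}$$

*has the same property, with $\theta$ regular. It is an $\mathfrak S$-model whenever $\mathbb N$ is definable.*

Both models satisfy the usual compactness and semicontinuity conditions for the existence of optimal policies. For the laws in (3), a controller who knows $\theta$ eventually pays nothing, while $\pi$ pays the maximal cost at every stage $t\ge1$.

**Corollary 3.6** *Fix a structure $\mathfrak S$ and consider all $\mathfrak S$-models with bounded cost.*

*a) The following are equivalent:*

- *each model has a policy that is ADO for all regular laws;*
- *in each model, $\hat\pi$ and $\bar\pi$ are ADO for all regular laws;*
- *$\mathbb N$ is not definable.*

*b) Suppose that the perfect kernel of every closed definable subset of $\mathbb R$ is definable. Then the following are equivalent:*

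- *each model has a policy that is ADO for all laws;*
- *in each model, $\hat\pi$ and $\bar\pi$ are ADO for all laws;*
- *no Cantor set is definable.*

For comparison, we record what VC theory gives.

**Proposition 3.7** *For the same class of models, the following are equivalent:*

*i) the fibers of every $\Sigma$-set form a class of finite VC dimension;*

*ii) in each model, $\sup_{x,\theta}\Delta_t(\pi,x,\theta)\to0$ for $\pi=\hat\pi,\bar\pi$;*

*iii) each model has a policy with $\sup_\theta\Delta_t(\pi,x,\theta)\to0$ for every $x$.*

**Remark 3.8** The equivalences concern classes of models. An individual model may involve a Cantor set and still admit a policy that is ADO for all laws. For arbitrary laws, we leave open the case of a structure that contains an uncountable closed nowhere dense subset of $\mathbb R$ but no Cantor set. The hypothesis of Corollary 3.6(b) serves only to exclude this case.

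## 4 Proofs

### 4.1 Preliminary lemmas

A sequence of real functions $f_j$ on a set $J$ is *independent* if there are $u<v$ with this property: for every $I\subset\mathbb N$, some $s\in J$ satisfies $f_j(s)>v$ for all $j\in I$ and $f_j(s)<u$ for all $j\notin I$. We use the following published results.

**Lemma 4.1** *a) (See [13].) If $\mathbb N$ is definable, every closed set is definable. If $\mathbb N$ is not definable, the topological dimension of every $\Sigma$-set equals its Assouad dimension, and hence its Hausdorff dimension.*

*b) (See [28, Theorem 1.3].) Let $\mathcal F$ be a uniformly bounded family of Borel functions on a standard Borel space. Suppose it is separable for pointwise convergence and contains no independent sequence. Then for every probability $\mu$ and $\varepsilon>0$, the family is covered by finitely many brackets $\{f:g\le f\le h\}$ with $\int(h-g)\,d\mu\le\varepsilon$.*

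By part (a), $\mathbb N$ is not definable under either alternative of Assumption 3.2.

Call a set *thin* if it is contained in a definable nowhere dense set. Closures and finite unions of thin sets are thin.

**Lemma 4.2** *Suppose that $\mathbb N$ is not definable.*

*a) A $\Sigma$-set in $\mathbb R^n$ with empty interior is thin and has Hausdorff dimension at most $n-1$.*

*b) Let $G\subset\mathbb R^k\times\mathbb R^q$ be closed, definable and nowhere dense, with $q\ge1$. Then the set of $y$ for which $G_y$ has interior is thin. Consequently, a product of two sets that are not thin is not thin.*

*c) For such $G$, there are a dense open set $Y\subset\mathbb R^k$ and a closed thin set $R\subset(\mathbb R^q)^{k+1}$ such that $(G_y)^{k+1}\subset R$ for all $y\in Y$.*

**Proof:** a) A subset of $\mathbb R^n$ with empty interior has topological dimension at most $n-1$ [17, Chapter IV]. A somewhere dense set has Assouad dimension $n$. Apply Lemma 4.1(a).

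b) The triples $(y,w,\rho)$ for which $G_y$ contains the closed ball of center $w$ and radius $\rho\ge0$ form a closed definable set. Imposing $\rho>0$ and projecting shows that the exceptional $y$ form a $\Sigma$-set. For each rational ball $B$, the set $\{y:B\subset G_y\}$ is closed and has empty interior. So the exceptional set is meager, and it is thin by (a).

If $B_1\times B_2\subset G$ and $B_1$ is not thin, then $G_y$ is nowhere dense for some $y\in B_1$. Hence $B_2$ is thin.

c) Let $Y$ be the complement of the closure of the exceptional set in (b). Consider the $\Sigma$-set

$$\Gamma=\{(y,w_0,\dots,w_k):y\in Y,\ w_0,\dots,w_k\in G_y\}.$$

By the product theorem of dimension theory, its fibers over $Y$ have topological dimension at most $(k+1)(q-1)$. Hurewicz's theorem states that a continuous map on a compact metric space lowers dimension by at most the largest dimension of a fiber. Apply it to the compact subsets of $\Gamma$ and use the countable sum theorem [17, Chapters III and VI]. This gives

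$$\dim\Gamma\le k+(k+1)(q-1)=(k+1)q-1.$$

By Lemma 4.1(a), the same bound holds for the Hausdorff dimension of $\Gamma$, and therefore for that of its projection to $(\mathbb R^q)^{k+1}$. This projection is thin by (a). Let $R$ be its closure. $\diamond$

Part (c) will replace the fact, known for o-minimal structures, that Hausdorff limits of definable families are definable [21]. The next lemma is the main step.

**Lemma 4.3** *Let Assumption 3.2(a) hold. Let $f:\mathbb R^k\times\mathbb R^\ell\to[0,1]$ be continuous and definable, and let $J\subset\mathbb R^\ell$ be a compact cube. Then no sequence $f(y_j,\cdot)$ is independent on $J$.*

**Proof:** Suppose that $f(y_j,\cdot)$ is independent on $J$, with levels $u<v$.

*Step 1: a set on which the sequence oscillates everywhere.* The map

$$\varphi(s)=\big(1_{\{f(y_j,s)\ge v\}}\big)_j$$

is continuous on the compact set $\{s\in J:f(y_j,s)\notin(u,v)\text{ for all }j\}$ and maps it onto $\{0,1\}^{\mathbb N}$. By Zorn's lemma there is a minimal compact subset $L$ that is still mapped onto $\{0,1\}^{\mathbb N}$.

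Call a nonempty relatively open subset of $L$ a *piece*. If $O$ is a piece, then by minimality the compact set $\varphi(L\setminus O)$ misses some cylinder. That cylinder lies in $\varphi(O)$. Thus

$$\text{for each piece }O\text{ and all large }j,\quad f(y_j,\cdot)\text{ takes on }O\text{ a value}\le u\text{ and a value}\ge v. \tag{4}$$

In particular, $L$ has no isolated points, so every piece is uncountable.

*Step 2: choice of coordinates.* Say that $I\subset\{1,\dots,\ell\}$ is *free* on a piece $O$ if no piece contained in $O$ has a thin projection to $\mathbb R^I$. The empty set is free on every piece, and freeness passes to smaller pieces. Choose $I$ and $O$ with $I$ free on $O$ and $q=|I|$ maximal. Write $s=(w,z)$ with $w\in\mathbb R^I$, and put $\operatorname{pr}(s)=w$.

For $i\notin I$, the set $I\cup\{i\}$ is free on no piece. Shrinking $O$ finitely many times, we find closed definable nowhere dense sets $Z^i\subset\mathbb R^{q+1}$ such that $O$ lies in the compact definable set

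$$Z=\{(w,z)\in J:(w,z_i)\in Z^i\text{ for all }i\notin I\}.$$

If $q=0$, Assumption 3.2(a) makes $Z$ countable, which is impossible. So $q\ge1$. By Lemma 4.2(b) and Assumption 3.2(a), the fiber $Z_w$ is countable for all $w$ outside a thin set $N_1$.

*Step 3: the projection of $Z$ is open away from a thin set.* Put $h(w,z)=\min\{1,\operatorname{dist}(z,Z_w)\}$, with $h=1$ when $Z_w$ is empty. This function is l.s.c. in $w$ and 1-Lipschitz in $z$. Let $h^*$ be its upper semicontinuous envelope, and set

$$N_2=\operatorname{pr}\big(Z\cap\{h^*>0\}\big).$$

Since $\{(w,z,\rho):h^*(w,z)\ge\rho\}$ is closed and definable, $N_2$ is a $\Sigma$-set.

An l.s.c. function is continuous outside a meager set. If $h(\cdot,z)$ is continuous at $w$ for every rational $z$, then $h$ is jointly continuous at every $(w,z)$, and so $w\notin N_2$. Hence $N_2$ is meager, and therefore thin.

Let $U$ be the complement of the closure of $N_1\cup N_2$. It is open and dense. For $w\in U$, the fiber $Z_w$ is countable and

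$$\operatorname{dist}(z,Z_{w'})\to0\quad\text{as }w'\to w,\text{ for each }z\in Z_w. \tag{5}$$

By freeness, $\operatorname{pr}(O)$ meets $U$. We shrink $O$ so that $\operatorname{pr}(O)\subset U$.

*Step 4: connected sets containing pieces.* Let $B\subset U$ be a closed ball centered at $w\in\operatorname{pr}(O)$, and put $Z_B=Z\cap\operatorname{pr}^{-1}(B)$. We claim that some connected component of $Z_B$ contains a piece.

The map $\operatorname{pr}:Z_B\to B$ is closed by compactness and open by (5). So every nonempty clopen subset of $Z_B$ is mapped onto $B$, and in particular meets the fiber over $w$. A component of a compact metric space is the intersection of the clopen sets containing it. By compactness, every component meets the fiber over $w$.

That fiber is countable, so $Z_B$ has countably many components. They are closed, and they cover the piece $O\cap\operatorname{pr}^{-1}(\operatorname{int}B)$. Baire's theorem proves the claim.

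*Step 5: a contradiction.* Choose $r\in(u,v)$ outside the countable set

$$\{f(y,w,z):y\in\mathbb Q^k,\ w\in U\cap\mathbb Q^q,\ z\in Z_w\}.$$

The set $G=\{(y,w):f(y,w,z)=r\text{ for some }z\in Z_w\}$ is closed and definable. It misses a dense set, so it is nowhere dense. Take $Y$ and $R$ from Lemma 4.2(c). By continuity, choose $y_j'\in Y$ with

$$\sup_J|f(y'_j,\cdot)-f(y_j,\cdot)|<\min\{r-u,v-r\}.$$

Let $B$ be as in Step 4. By (4), for all large $j$ the function $f(y'_j,\cdot)$ takes values on both sides of $r$ on one component of $Z_B$. It therefore takes the value $r$ there, so $G_{y'_j}$ meets $B$. As $B$ can be arbitrarily small,

$$\operatorname{dist}(w,G_{y'_j})\to0\quad\text{for every }w\in\operatorname{pr}(O).$$

Since $R$ is closed and contains each $(G_{y_j'})^{k+1}$, it contains $\operatorname{pr}(O)^{k+1}$. By Lemma 4.2(b), $\operatorname{pr}(O)$ is thin. This contradicts the freeness of $I$. $\diamond$

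**Lemma 4.4** *Under Assumption 3.2, every continuous definable $f:\mathbb R^k\times\mathbb R^\ell\to[0,1]$ satisfies*

$$\sup_y\Big|\int f(y,s)\,(\theta_t-\theta)(ds)\Big|\to0\quad\text{a.s.}$$

**Proof:** *Under Assumption 3.2(a).* Take a cube $J$ with $\theta(J)>1-\varepsilon$. The functions $f(y,\cdot)$ with rational $y$ are pointwise dense in the family. Lemmas 4.3 and 4.1(b) give finitely many $\varepsilon$-brackets on $J$ for the law $\theta(\cdot\mid J)$. Extend their lower ends by $0$ and their upper ends by $1$ outside $J$. This gives finitely many $2\varepsilon$-brackets for $\theta$. Apply the strong law of large numbers to their ends, and let $\varepsilon\to0$.

*Under Assumption 3.2(b).* We verify a boundary condition of the kind used by Billingsley and Topsøe [3]. Let $\mu$ be the nonatomic part of $\theta$. It vanishes on thin sets by Lemma 4.2(a). By Lemma 4.2(b), Fubini's theorem and induction, so does every product power of $\mu$.

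For all but countably many $r$, the closed set $G=\{f=r\}$ has empty interior. Fix such an $r$, and take $Y$ and $R$ from Lemma 4.2(c). Let a superscript $\delta$ denote the closed $\delta$-neighborhood in the maximum norm. Then

$$\sup_{y\in Y}\mu(G_y^\delta)^{k+1}\le\mu^{\otimes(k+1)}(R^\delta)\to0\quad\text{as }\delta\to0. \tag{6}$$

Partition $\mathbb R^\ell$ into countably many cells: the atoms of $\theta$, and the half-open grid cubes of side $\delta$ with those atoms removed. The set $B_y=\{s:f(y,s)>r\}$ can split a cell only if the corresponding cube meets $G_y$. Hence

$$|\theta_t(B_y)-\theta(B_y)|\le\sum_{\text{cells }D}|\theta_t(D)-\theta(D)|+\mu(G_y^\delta).$$

The sum tends to zero a.s., by the strong law and Scheffé's lemma. With (6), this gives $\sup_{y\in Y}|\theta_t(B_y)-\theta(B_y)|\to0$ a.s.

Now approximate $f$ uniformly by finite linear combinations of indicators $1_{\{f>r\}}$ at such levels. A finite intersection of the corresponding sets $Y$ is dense. The integral in the statement is continuous in $y$, so its supremum can be taken over that intersection. The conclusion follows. $\diamond$

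**Lemma 4.5** *Under Assumption 3.2, every $\Sigma$-set $H\subset\mathbb R^k\times\mathbb R^\ell$ satisfies $\sup_y|\theta_t(H_y)-\theta(H_y)|\to0$ a.s.*

**Proof:** Let $H\neq\emptyset$ be the projection of the closed definable set $H'$. The set

$$\tilde H=\{(\rho,y,s):(y,s,z)\in H'\text{ for some }z\text{ with }|z|\le\rho\} \tag{7}$$

is closed and definable, and $\tilde H_{(\rho,y)}$ increases to $H_y$ as $\rho\to\infty$. The function

$$f(\lambda,\rho,y,s)=\big(1-|\lambda|\operatorname{dist}((\rho,y,s),\tilde H)\big)^+$$

is continuous and definable. It tends to $1_H(y,s)$ when first $\lambda\to\infty$ and then $\rho\to\infty$. By dominated convergence,

$$\sup_y|\theta_t(H_y)-\theta(H_y)|\le\sup_{\lambda,\rho,y}\Big|\int f(\lambda,\rho,y,s)\,(\theta_t-\theta)(ds)\Big|.$$

Apply Lemma 4.4. $\diamond$

### 4.2 Proof of Theorem 3.4

a) The function $V^*$ need not be definable, because $\theta$ is unrelated to $\mathfrak S$. We approximate it by replacing integrals with finite averages, a device used under VC hypotheses in [19]; see also [1].

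For bounded $v$, write

$$n_t(v)=\sup_{(x,a)\in\mathbb K}\Big|\int v(F(x,a,s))\,(\theta_t-\theta)(ds)\Big|.$$

Let $\mathcal L$ be the class of bounded $v:X\to[0,\infty)$ for which $\{(x,r):v(x)<r\}$ is a $\Sigma$-set. Let $\overline{\mathcal L}$ be its closure in the supremum norm $\|\cdot\|$. Since $X$ is a $\Sigma$-set, $0\in\mathcal L$.

If $v\in\mathcal L$, then $H=\{(x,a,r,s):v(F(x,a,s))<r\}$ is a $\Sigma$-set. Integration over $r\in[0,\|v\|]$ gives

$$n_t(v)\le\|v\|\sup_{x,a,r}\big|(\theta_t-\theta)(H_{(x,a,r)})\big|. \tag{8}$$

Lemma 4.5 and uniform approximation yield

$$n_t(v)\to0\ \text{ a.s., for each }v\in\overline{\mathcal L}. \tag{9}$$

Next let $\mu$ give mass $\mu_i$ to finitely many points $s_i$, and let $v\in\mathcal L$. Then $T_\mu v(x)<r$ if and only if there exist $a,r_0,x_i,r_i$ with $(x,a)\in\mathbb K$ and

$$c(x,a)<r_0,\qquad x_i=F(x,a,s_i),\qquad v(x_i)<r_i,\qquad r_0+\alpha\sum_i\mu_ir_i<r.$$

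Thus $T_\mu v\in\mathcal L$.

Choose one sample path along which $n_t(v)\to0$. On that path the functions $T_{\theta_t}v\in\mathcal L$ converge uniformly to $T_\theta v$. So $T_\theta$ maps $\mathcal L$, and by continuity $\overline{\mathcal L}$, into $\overline{\mathcal L}$. It follows that $V^*=\lim_hT_\theta^h0\in\overline{\mathcal L}$. By (9), $n_t(V^*)\to0$ a.s.

The rest is the contraction argument of [15]. We have

$$\|\hat Q_t-Q^*\|\le\frac{\alpha\, n_t(V^*)}{1-\alpha},\qquad \|\bar Q_t-Q^*\|\le\alpha\|\bar Q_{t-1}-Q^*\|+\alpha\, n_t(V^*)\quad(t\ge2). \tag{10}$$

Both norms therefore tend to zero a.s. If $Q_t$ denotes the function used by either policy, then

$$\Phi(x_t,a_t)\le\delta_t+2\sup_{a\in A(x_t)}|Q_t(x_t,a)-Q^*(x_t,a)|. \tag{11}$$

Bounded convergence and (2) finish the proof of (a).

b) Define a model $\mathcal M_n$ as follows. For $|x|\le n$ its cost is $\min\{c,n\}$, and its dynamics are $F$ when $|s|\le n$. Each point of $\mathbb R^d$ with $|x|>n$ is an absorbing state with one action and zero cost. Each $s\in\mathbb R^\ell$ with $|s|>n$ sends the remaining states to a fixed absorbing state. For all large $n$, this is an $\mathfrak S$-model with bounded cost.

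Fix a sample path on which the conclusion of (a) holds for all these models, and on which the strong law holds for $\beta$, $b$ and all the indicators $1_{\{|s|>n\}}$. Almost every path qualifies. On it,

$$\varepsilon_n:=\sup_t\theta_t(|s|>n)\to0,\qquad\theta(|s|>n)\le\varepsilon_n.$$

The functions $Q^*$, $\hat Q_t$ and $\bar Q_t$ are optimal costs with the first action prescribed. The successive disturbance laws are, respectively,

$$(\theta,\theta,\dots),\qquad(\theta_t,\theta_t,\dots),\qquad(\theta_t,\theta_{t-1},\dots,\theta_1),$$

and the last problem has $t$ stages. The numbers $\int b\,d\theta_t$ are bounded. The numbers $\int\beta\,d\theta_t$ are finite, and all but finitely many lie below a constant smaller than one. Iterating the drift inequality shows that, for all large $t$, in each of the three problems and under every policy,

$$E\,W^p(x_j)\le CW^p(x)\quad\text{for all stages }j. \tag{12}$$

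Here $C$ depends only on the fixed sample path.

Put $w_n=\min\{n,\inf_{|x|>n}W(x)\}$, so that $w_n\to\infty$. The stage-$j$ costs in $\mathcal M$ and $\mathcal M_n$ agree unless $W(x_i)\ge w_n$ for some $i\le j$, or some earlier disturbance has norm above $n$. By (12), this event has probability at most $(j+1)(CW^p(x)w_n^{-p}+\varepsilon_n)$.

Apply Hölder's inequality and sum with weights $\alpha^j$. For $|x|\le n$, each of the three functions differs from its counterpart in $\mathcal M_n$ by at most

$$C'W(x)\big(W^p(x)w_n^{-p}+\varepsilon_n\big)^{1-1/p}.$$

Let $t\to\infty$, using (a), and then let $n\to\infty$. This proves uniform convergence on $\{W\le R\}$.

Under the true law, (12) holds with a deterministic constant, and $\Phi\le Q^*\le C''W$. By (11) and bounded convergence,

$$E_x^\pi\big[\Phi(x_t,a_t)1_{\{W(x_t)\le R\}}\big]\to0.$$

The expectation over the complementary event is at most a constant times $W^p(x)R^{1-p}$. Let $R\to\infty$ and use (2). $\diamond$

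### 4.3 Proof of Theorem 3.5

a) After rescaling, let $K\subset[0,1]$ be a definable Cantor set. We first code binary sequences definably by points of $K$. The idea comes from Hieronymi and Walsberg [14]. We give a direct construction because we need the coding to be continuous.

A *gap* is a bounded component of $\mathbb R\setminus K$. For $r>0$, the gaps of length at least $r$ cut $K$ into finitely many clopen *$r$-blocks*, each of which is a Cantor set. The relation "$e$ and $e'$ lie in the same $r$-block" is definable in $(e,e',r)$.

*A definable sequence of scales.* Let $g_1$ be a longest gap. Given a gap $g_n$ with length $r_n$ and right endpoint $e_n$, choose $0<\eta_n<r_n$ so small that:

- the convex hull of every $r_n$-block contains a gap of length at least $\eta_n$;
- $e_n+\eta_n<e_{n-1}+\eta_{n-1}$, if $n>1$.

Since $K$ is perfect and nowhere dense, $(e_n,e_n+\eta_n)$ contains the closure of a gap. Let $g_{n+1}$ be a longest such gap. Put $e_\infty=\lim e_n$.

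Every gap between $g_n$ and $e_\infty$ is shorter than $g_n$. Any other gap to the left of $e_\infty$ lies before $g_1$ or between some $g_n$ and $g_{n+1}$. It is then no longer than $g_1$ or $g_{n+1}$, respectively. So the $g_n$ are exactly the gaps to the left of $e_\infty$ that are longer than all gaps between them and $e_\infty$.

Hence $D=\{r_1>r_2>\cdots\}$ is definable. Also $r_n\to0$, and each $r_n$-block contains at least two $r_{n+1}$-blocks.

*The model.* For $e\in K$, let $\chi_n(e)=0$ if $e$ lies in the leftmost $r_{n+1}$-block of its $r_n$-block, and let $\chi_n(e)=1$ otherwise. Each $\chi_n$ is continuous. Since $r_{n+1}$ is the largest element of $D$ below $r_n$, the map $(e,r_n)\mapsto\chi_n(e)$ is definable.

Start from a fixed $r_1$-block and successively choose the leftmost or the rightmost subblock. This defines a continuous map $\iota:\{0,1\}^{\mathbb N}\to K$ with $\chi_n(\iota(\sigma))=\sigma_n$. The set

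$$\Gamma=\{(a,s',s'')\in K^3:\chi_n(a)\in\{\chi_n(s'),\chi_n(s'')\}\text{ for all }n\}$$

is compact and definable. Put

$$F(x,a,s)=\min\{1,\operatorname{dist}((a,s),\Gamma)\}.$$

This gives an $\mathfrak S$-model of the stated form.

*The laws.* Fix $\sigma\in\{0,1\}^{\mathbb N}$. Independently for each $n$, let $(\sigma'_n,\sigma''_n)$ equal $(\sigma_n,\sigma_n)$ or $(0,1)$, each with probability $1/2$. In the second case we say that bit $n$ is *erased*. Let $\theta_\sigma$ be the law of $(\iota(\sigma'),\iota(\sigma''))$. For $a\in K$,

$$\theta_\sigma\{s:F(x,a,s)=0\}=2^{-\#\{n:\chi_n(a)\ne\sigma_n\}}, \tag{13}$$

and for $a\notin K$ this probability is zero. The action $\iota(\sigma)$ sends the state to $0$ a.s. Thus $V^*(x)=1_{\{x>0\}}$.

Fix $\pi$ and $x$, and let the bits of $\sigma$ be independent and fair. Almost surely, infinitely many bits are erased in all of $\xi_0,\dots,\xi_{t-1}$. Conditionally on the history and on $a_t$, these bits remain independent and fair. So either $a_t\notin K$, or $\chi_n(a_t)\ne\sigma_n$ for infinitely many $n$, almost surely. By (13), $x_{t+1}>0$ a.s.

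By Fubini's theorem, for almost every fixed $\sigma$ the policy pays $1$ at every stage $t\ge1$, almost surely under $\theta_\sigma$. This gives (3).

b) The model has closed constraint sets, continuous dynamics and l.s.c. cost. By Lemma 4.1(a), it is an $\mathfrak S$-model when $\mathbb N$ is definable.

Let $\kappa=1+\sum d_n10^{-n}$ with independent fair bits $d_n$. Put $y_\sigma=3+\sum\sigma_n10^{-n}$, and let $\theta_\sigma$ be the law of

$$y_\sigma-\kappa=2+\sum_n(\sigma_n-d_n)10^{-n}.$$

An interval of length $r$ has $\theta_\sigma$-mass at most $Cr^{\log2/\log10}$, so $\theta_\sigma$ is regular. From time $1$ on, all states lie in $[0,3]$. From such a state, ordering up to $y_\sigma$ leads to $\kappa\in K_0$. Hence $V^*=c$ on $[0,3]$.

Expansions $\sum\epsilon_n10^{-n}$ with $\epsilon_n\in\{-1,0,1\}$ are unique. If the stock after ordering is $y$, the next state lies in $K_0$ exactly when $y-y_\sigma+\kappa\in K_0$. This requires $y-y_\sigma$ to have such an expansion, and each nonzero $\epsilon_n$ then prescribes $d_n$. The event therefore has probability zero unless $y-y_\sigma$ is a terminating decimal.

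Now take $\sigma$ random as in (a). The observed digit $\sigma_n-d_n$ is zero with probability $1/2$, whatever $\sigma_n$ is. Almost surely, infinitely many positions are zero in all of the first $t$ observations, and the corresponding bits of $\sigma$ remain independent and fair. So the conditional law of $y_\sigma$, given the history and $a_t$, has no atoms. There are only countably many terminating decimals, so $x_{t+1}\notin K_0$ a.s. Fubini's theorem again gives (3). $\diamond$

### 4.4 Proofs of Corollary 3.6 and Proposition 3.7

**Proof of Corollary 3.6:** Part (a) follows from Theorems 3.4(a) and 3.5(b).

For (b), suppose that Assumption 3.2(a) fails. Then some compact definable subset of $\mathbb R$ is uncountable and has empty interior. By the Cantor–Bendixson theorem its perfect kernel is a Cantor set, which is definable by hypothesis. So the absence of definable Cantor sets implies Assumption 3.2(a). Apply Theorems 3.4(a) and 3.5(a). $\diamond$

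**Proof of Proposition 3.7:** (i)$\Rightarrow$(ii). Call a uniformly bounded family $(v_y)$ of nonnegative functions on $X$ a $\Sigma$-*family* if $\{(y,x,r):v_y(x)<r\}$ is a $\Sigma$-set. For such a family, (8) and the theorem of Vapnik and Chervonenkis [29] give

$$\sup_\theta E\sup_yn_t(v_y)\to0.$$

Given $\varepsilon>0$, there is therefore an $N$, independent of $\theta$, such that each $T_\theta v_y$ is within $\varepsilon$ of $T_\mu v_y$ for some empirical law $\mu$ of $N$ points. The formula in Section 4.2 shows that the functions $T_\mu v_y$, indexed by $y$ and the $N$ points, form another $\Sigma$-family.

Start from $0$ and repeat this $h$ times. We obtain one $\Sigma$-family that contains, for every $\theta$, a function within $(\varepsilon+\alpha^h\|c\|)/(1-\alpha)$ of $V^*$. Hence $\sup_\theta E\,n_t(V^*)\to0$. Now use (10), (11) and (2).

(ii)$\Rightarrow$(iii) is immediate.

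(iii)$\Rightarrow$(i). If the fibers of a $\Sigma$-set $H$ have infinite VC dimension, so do those of the closed set $\tilde H$ in (7). Consider the $\mathfrak S$-model with $X=\{0,1\}$, $A=\mathbb R^{1+k}$, $S=\mathbb R^\ell\times\{0,1\}$ and

$$c(x,a)=x,\qquad F(x,a,(s,\sigma))=|1_{\tilde H}(a,s)-\sigma|.$$

Label $2t$ shattered points by independent fair bits, and let $\theta$ be uniform on the labeled points. Some action matches every label, so $\Phi(x,a)=\alpha\,\theta(F=1)$. At time $t$, at least half of the labels are unobserved, and $a_t$ misses each of them with probability $1/2$. Thus $\sup_\theta\Delta_t\ge\alpha/4$ for every policy. $\diamond$

## 5 Examples

### 5.1 Structures satisfying Assumption 3.2

*Piecewise analytic systems.* A structure is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. It then satisfies Assumption 3.2(a) and Proposition 3.7(i), and all its sets are $\Sigma$-sets [6, Chapters 3 and 5]. An example is $\mathbb R_{\mathrm{an,exp}}$, generated by the exponential function and the restrictions of analytic functions to compact boxes [7].

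Suppose that $\mathbb K$ and $S$ are semialgebraic and $A$ is bounded. Let $F$ and $c$ be finite compositions of the sign function, the integer part, and real-analytic functions defined on whole Euclidean spaces. Each ingredient is bounded and definable on bounded boxes. So $\mathcal M$ is a local $\mathbb R_{\mathrm{an,exp}}$-model, and Theorem 3.4(b) applies to every law satisfying Assumption 3.3.

*Logarithmic quantizers.* The structure generated by $\{2^n:n\in\mathbb Z\}$ satisfies Assumption 3.2(a) [5]. Theorem 3.4 therefore allows compositions of semialgebraic maps with the quantizer $z\mapsto2^{\lfloor\log_2z\rfloor}$, whose jumps accumulate at zero.

*Arbitrary countable components.* Let $D$ be the range of a sufficiently fast increasing sequence. Friedman and Miller [9] showed that, after adjoining all subsets of all powers $D^n$ to $\mathbb R_{\mathrm{an,exp}}$, every definable subset of $\mathbb R$ has interior or is a finite union of discrete sets. So Assumption 3.2(a) holds. Identifying $D$ with $\mathbb N$, we may couple a piecewise analytic system definable in $\mathbb R_{\mathrm{an,exp}}$ to a countable component with completely arbitrary dynamics.

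This structure contains the closed relation "the $j$-th binary digit of $i$ is 1", whose fibers have infinite VC dimension. The empirical policies are ADO for every law in all its models with bounded cost. Yet by Proposition 3.7, some of these models admit no policy that is optimal uniformly in $\theta$.

*The two dividing lines differ.* There is a Cantor set that generates a structure not containing $\mathbb N$ [8]. For its models with bounded cost, the empirical policies handle all regular laws. In one of those models, no policy handles all laws.

The results also locate the exact amount of smoothness that makes discontinuous costs harmless.

**Proposition 5.1** *Let $1=M_0\le M_1\le\cdots$, with $M_n/n!$ log-convex. Consider the models in which $X$, $A$ and $S$ are compact boxes, $A(x)=A$, the cost is bounded and semialgebraic, and $F$ has a smooth extension to a neighborhood satisfying $|\partial^\nu F|\le C^{|\nu|+1}M_{|\nu|}$ for some $C$. Each such model has a policy that is ADO for all laws if and only if*

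$$\sum_nM_n/M_{n+1}=\infty.$$

*In that case $\hat\pi$ and $\bar\pi$ are such policies.*

**Proof:** If the series diverges, these functions generate an o-minimal structure [25], and Theorem 3.4(a) applies.

Suppose that it converges. Put $l_0=\varepsilon$ and $l_j=\min\{\varepsilon,M_{j-1}/M_j\}$ for $j\ge1$. By [16, Theorem 1.3.5], the infinite convolution $u$ of the uniform densities on $[0,l_j]$ is smooth, is supported in $[0,\sum l_j]$, and satisfies

$$|u^{(n)}|\le\frac{2^n}{l_0\cdots l_n}\le C_\varepsilon2^nM_n.$$

Its support shrinks to a point as $\varepsilon\to0$. Sum countably many translates of such functions, supported off $K_0$, with sufficiently small positive coefficients. This gives $\psi:\mathbb R\to[0,1]$ with zero set exactly $K_0$ and $|\psi^{(n)}|\le2^nM_n$.

Take $X=[0,1]$, $A=[0,4]$, $S=[1,3]$, $F=\psi(a-s)$ and $c=1_{\{x>0\}}$. The proof of Theorem 3.5(b), with $a$ in place of the stock after ordering, gives (3). $\diamond$

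In particular, in this class real-analytic dynamics always suffice, while $C^\infty$ dynamics do not.

### 5.2 An inventory-production system

Consider $x_{t+1}=(x_t+a_t-\xi_t)^+$ with $X=S=[0,\infty)$ and $A(x)=[0,a^*]$. In [15, Section 5.2] the demand is integer valued and exceeds $a^*$ with probability one. Here we allow any demand law with

$$E\,\xi_0>a^*.$$

For nonnegative constants $k_0,\dots,k_3$, take the cost

$$c(x,a)=k_01_{\{a>0\}}+k_1\lceil a\rceil+k_2\lceil x+a\rceil+k_31_{\{x=0\}}.$$

The four terms are a set-up charge, a charge per truck, a charge per storage unit and a stock-out penalty. By Section 5.1, this is a local $\mathbb R_{\mathrm{an,exp}}$-model.

For small $\lambda>0$ we have $Ee^{\lambda(a^*-\xi_0)}<1$. Choose $C\ge1$ so that $W(x)=Ce^{\lambda x/2}$ dominates $c$. Then

$$W^2\big((x+a-s)^+\big)\le e^{\lambda(a^*-s)}W^2(x)+C^2,$$

so Assumption 3.3 holds with $p=2$. By Theorem 3.4(b), both empirical policies are ADO, whether the demand is discrete, absolutely continuous, singular or a mixture of these. Theorem 3.5(b) shows that, for the same dynamics with a storage limit, lower semicontinuity of the cost alone would not be enough.
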